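\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\lpr}{\underline{\mathrm{pr}}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The exact worst-case coverage of bootstrap percentile\\ confidence intervals for ordered means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric bootstrap percentile intervals are studied for $k$ ordered means in a natural exponential family. For two samples in fixed proportions, Wang, Marriott and Li expressed the local asymptotic coverage as a bivariate integral and found numerically that it can fall below the nominal level. We determine in closed form, for every $k$, the smallest asymptotic coverage over the $k$ means, their true values and the allocation of the sample sizes. For two samples and an equal-tail interval of nominal level $1-\alpha>1/2$, it is $1-\alpha-(\alpha/2)\log(1/\alpha)$. For $k$ samples it is zero exactly when $2^{k-2}\alpha\ge1$. The formula identifies the percentiles that give uniformly valid intervals. We also find the exact worst case of each one-sided limit for each mean and, for equal sample sizes, the exact exponential rate at which the worst-case coverage vanishes as $k$ grows.
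\end{abstract}

\section{Introduction}

This paper concerns confidence intervals for group means that are known to be ordered, $\theta_1\le\cdots\le\theta_k$. Such information is common when the groups correspond to increasing doses or levels of risk; \citet{Li2010} give an application with binomial probabilities. A simple way to use it is to fit the constrained model, resample from the fit, and report two percentiles of the resampled estimates.

Table~\ref{tab} shows what this procedure can guarantee in large samples. With two groups, a nominal 90\% interval has asymptotic coverage as low as 78.5\%, and never lower. With three groups the guarantee is below one half, and with six it is zero.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
Nominal level & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k=6$ & $k=7$\\
\hline
90\% & 0.785 & 0.494 & 0.189 & 0.018 & 0 & 0\\
95\% & 0.875 & 0.661 & 0.371 & 0.124 & 0.010 & 0\\
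99\% & 0.967 & 0.883 & 0.716 & 0.480 & 0.241 & 0.076\\
\hline
\end{tabular}
\caption{Worst-case asymptotic coverage of the equal-tail percentile interval for one of $k$ ordered means, from Theorem~\ref{main}(a).}
\label{tab}
\end{table}

The bootstrap distribution is inconsistent at the boundary of a parameter space \citep{Andrews2000}, although some inferences based on it remain valid \citep{CG2020}. For ordered means, \citet{HP1994} studied intervals centred at isotonic estimators, and \citet{Park2014} reported poor performance of bootstrap intervals when means are close and proposed another construction. Percentile intervals have also been analysed in monotone regression \citep{GJ2023} and at fixed sample sizes in standard parametric models \citep{WYZ2025}. Recent work on the boundary problem includes limit theory for constrained estimators and likelihood ratios \citep{Lee2026} and for profile scores \citep{SE2026}.

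The closest result is Theorem~3.1 of \citet{WML2017}. They take two samples from a natural exponential family, fix the sampling proportions, and let the difference of the means be $\delta n^{-1/2}$. The limiting coverage for either mean is then a bivariate integral, and their numerical evaluation shows both undercoverage and overcoverage. To our knowledge, no sharp lower bound for this coverage has been given, even for two samples.

We ask three questions. (i) How small can the coverage be? (ii) How does the answer depend on the number of groups? (iii) Which percentiles guarantee a prescribed level? Theorem~\ref{main} answers them for every $k$, uniformly in the means and with no restriction on the ratios of the sample sizes. Its proof rests on a pointwise comparison of a bootstrap probability with a product of independent variables. A further argument shows that, in the worst case, the two tails together lose no more than one tail alone.

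Section~\ref{s2} states the results for arbitrary sample sizes, and Section~\ref{s3} treats equal sample sizes. Sections~\ref{s4} and~\ref{s5} contain the corresponding proofs.

\section{The $k$-sample natural exponential family}\label{s2}

\subsection{Problem setup}

Let $f(x;\theta)=f_0(x)\exp\{\psi x-b(\psi)\}$ be a natural exponential family, where $\psi$ ranges over an open interval and $b''>0$. The mean $\theta=b'(\psi)$ ranges over an open interval $\Theta$, and the variance is denoted by $\sigma^2(\theta)$. We observe $k$ independent random samples. The $j$th comes from $f(x;\theta_j)$ and has size $n_j$ and mean $\bar X_j$. The vector of true means lies in
$\mathcal C_k=\{y\in\mathbb R^k:y_1\le\cdots\le y_k\}$.

Given positive weights $w_j$, let $\Pi y=(\Pi_1y,\ldots,\Pi_ky)$ be the projection of $y$ on $\mathcal C_k$ in the norm $\|y\|_w^2=\sum w_jy_j^2$. We use the following standard facts from \citet[Chapter~1]{RWD1988}. First,
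\begin{equation}\label{maxmin}
\Pi_i y=\max_{r\le i}\min_{s\ge i}\Av_{r,s}(y),\qquad
\Av_{r,s}(y)=\frac{\sum_{j=r}^s w_jy_j}{\sum_{j=r}^s w_j}.
\end{equation}
In particular, $\Pi$ preserves the coordinatewise order and commutes with the addition of constant vectors. Second, on each maximal block of indices where $\Pi y$ is constant, its value is the weighted average of $y$ over that block. Thus $\Pi$ preserves $\bar y=\Av_{1,k}(y)$. Third, the constrained maximum likelihood estimator is $\hat\theta=\Pi(\bar X_1,\ldots,\bar X_k)$, with weights proportional to the $n_j$.

Draw independent bootstrap samples of sizes $n_j$ from $f(x;\hat\theta_j)$, and compute $\hat\theta^*$ from them in the same way. Let $G_i^*$ be the conditional distribution function of $\hat\theta_i^*$, and put $q^*_{i,\beta}=\inf\{x:G_i^*(x)\ge\beta\}$. For $\alpha_1,\alpha_2\in(0,1/2)$, the percentile interval for $\theta_i$ is $[q^*_{i,\alpha_1},q^*_{i,1-\alpha_2}]$. It may be defined arbitrarily if some $\hat\theta_j\notin\Theta$, an event whose probability tends to zero uniformly in what follows.

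We write $\Phi$ for the standard normal distribution function, $\bP=1-\Phi$, $z_\beta=\Phi^{-1}(1-\beta)$, $x^+=\max(x,0)$ and $\one=(1,\ldots,1)$.

\subsection{A uniform asymptotic framework}

Fix a compact interval $J\subset\Theta$ of positive length. For a coverage event $E$, define
\[
\lpr(E)=\lim_{m\to\infty}\ \inf_{n_1,\ldots,n_k\ge m}\ \inf_{\theta\in\mathcal C_k\cap J^k}\pr_\theta(E).
\]
The quantity of interest is the worst-case asymptotic coverage
\[
S_i=\lpr\left(q^*_{i,\alpha_1}\le\theta_i\le q^*_{i,1-\alpha_2}\right).
\]
Following \citet{AG2010}, we evaluate it along arbitrary sequences of parameters.

The approximating Gaussian experiment is specified by an index $i$, weights $w$ and a vector $h\in\mathcal C_k$ with $h_i=0$. Let $Z_j,Z_j^*$ be independent standard normal variables. Put $\eps_j=w_j^{-1/2}Z_j$, $\eps_j^*=w_j^{-1/2}Z_j^*$, $Y=h+\eps$, and
\[
\pi_i(y)=\pr\{\Pi_i(\Pi y+\eps^*)\le0\},\qquad P=\pi_i(Y).
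\]
Thus $P$ is the bootstrap distribution function evaluated at the true value. The function $\pi_i$ is nonincreasing in every coordinate.

Replacing $(w,h)$ by $(cw,c^{-1/2}h)$ leaves $P$ unchanged, so we may take $\sum w_j=1$ when convenient. Then $\bar\eps$ and $\bar\eps^*$ are standard normal and independent of the residuals $e=\eps-\bar\eps\one$ and $e^*=\eps^*-\bar\eps^*\one$, and
\begin{equation}\label{decomp}
P=H_e(-\bar\eps),\qquad H_e(x)=\pr(\xi+\bar\eps^*\le x\mid e),\qquad
\xi=\Pi_i\{\Pi(h+e)+e^*\}.
\end{equation}
Since $H_e$ is continuous and strictly increasing, $P$ has no atoms.

\begin{lemma}\label{approx}
Consider a sequence of problems, indexed by $m$, in which $\min_j n_j\to\infty$ and $\theta\to\theta^\infty\in J^k$. Let $I=\{j:\theta_j^\infty=\theta_i^\infty\}$. Let $F_m$ be the distribution function of $P$ in the Gaussian experiment on the index set $I$ with $w_j=n_j/\sigma^2(\theta_i^\infty)$ and $h_j=\theta_j-\theta_i$. For every $\beta\in(0,1)$ and $\eta>0$,
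\[
F_m(\beta-\eta)-o(1)\le\pr(\theta_i<q^*_{i,\beta})
\le\pr(\theta_i\le q^*_{i,\beta})\le F_m(\beta+\eta)+o(1).
\]
\end{lemma}

For example, let $n_j=\omega_jn$ and $\theta=\theta_0\one+n^{-1/2}\delta$, with $\omega$ and $\delta\in\mathcal C_k$ fixed. Then the coverage converges to $\pr(\alpha_1\le P\le1-\alpha_2)$, computed with $w=\omega$ and $h_j=(\delta_j-\delta_i)/\sigma(\theta_0)$. When $k=2$, these are the limits in Theorem~3.1(a),(b) of \citet{WML2017}.

\subsection{General results}

The next lemma bounds $P$ by a variable whose law depends on neither the weights nor the means. Define
\[
T_i(\zeta)=\bP(\zeta_1)\prod_{j=2}^i\bP(\zeta_j^+).
\]

\begin{lemma}\label{product}
Put $d_j=-w_j^{1/2}h_j$. In every Gaussian experiment,
\[
P\ge T_i(Z-d)\ge T_i(Z).
\]
If $i=k$, $h=0$ and $w_j=L^{-j}$, then $P\to T_k(Z)$ almost surely as $L\to\infty$.
\end{lemma}

Let $B_k$ be the distribution function of $T_k(Z)$. With independent uniform variables $U_j$ on $(0,1)$,
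\begin{equation}\label{Bdef}
B_k(a)=\pr(U_1M_k\le a)=E\min(1,a/M_k),\qquad M_k=\prod_{j=2}^k\min(U_j,1/2).
\end{equation}
Given that exactly $r$ of $U_2,\ldots,U_k$ are below $1/2$, the variable $-\log(2^{k-1}U_1M_k)$ has the gamma law with shape $r+1$. Hence $B_k(a)=1$ for $a\ge2^{1-k}$, and
\begin{equation}\label{Bform}
B_k(a)=a\sum_{r=0}^{k-1}\binom{k-1}{r}\sum_{l=0}^r\frac{\{-\log(2^{k-1}a)\}^l}{l!},
\qquad 0<a<2^{1-k}.
\end{equation}
The functions $B_k$ are continuous, and $a=B_1(a)\le B_2(a)\le\cdots$.

\begin{theorem}\label{main}
Let $k\ge2$ and $a=\max(\alpha_1,\alpha_2)$.

\noindent(a) If $k\ge3$, or if $k=2$ and $a<1/4$, then
\[
\min_{1\le i\le k}S_i=1-B_k(a).
\]
The minimum is attained at $i=k$ if $\alpha_1\ge\alpha_2$, and at $i=1$ if $\alpha_2\ge\alpha_1$.

\noindent(b) For every $i$,
\[
\lpr(\theta_i\ge q^*_{i,\alpha_1})=1-B_i(\alpha_1),\qquad
\lpr(\theta_i\le q^*_{i,1-\alpha_2})=1-B_{k+1-i}(\alpha_2).
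\]

\noindent(c) For every $i$, with $\beta_i=\max\{B_i(\alpha_1),B_{k+1-i}(\alpha_2)\}$,
\[
1-\beta_i-\bP\{\Phi^{-1}(\beta_i)+z_{\alpha_1}+z_{\alpha_2}\}\le S_i\le1-\beta_i .
\]
\end{theorem}

The worst case for $\theta_k$ is approached when all means are equal and each sample is much larger than the next. For normal data with known variance the Gaussian experiment is exact, and the lower bounds hold at all sample sizes. Part (c) does not determine the two-sided value for an individual interior mean exactly, but the gap is small. For $k=3$, $i=2$ and equal tails at level 90\%, it gives $0.778\le S_2\le0.785$.

\subsection{Illustrative examples}

\begin{example}[Two samples]
Here $B_2(a)=a\{2-\log(2a)\}$. Take $\alpha_1=\alpha_2=\alpha/2$ with $\alpha<1/2$. Then
\[
S_1=S_2=1-\alpha-\frac\alpha2\log\frac1\alpha .
\]
The extremal sequences in our proof have fixed proportions and equal means. This number is therefore also the infimum, over the sampling proportion and the local parameter, of each of the two integrals of \citet{WML2017}. The ratio of the worst error probability to the nominal one is $1+\frac12\log(1/\alpha)$, which is unbounded as $\alpha\to0$.
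\end{example}

\begin{example}[Valid percentiles]
Let $\alpha\le1/2$, and let $a_k$ solve $B_k(a_k)=\alpha$. Then $a_k<1/4$. By Theorem~\ref{main}, a pair $(\alpha_1,\alpha_2)$ gives $S_i\ge1-\alpha$ for all $i$ if and only if $\max(\alpha_1,\alpha_2)\le a_k$. For 90\% coverage, $a_2\approx0.019$ and $a_3\approx0.0040$. With two ordered Poisson or binomial means, for instance, the 1.9th and 98.1th percentiles should replace the 5th and 95th.
\end{example}

\section{Equal sample sizes}\label{s3}

Balancing the design slows the loss of coverage as $k$ grows, but does not prevent it. Take $n_1=\cdots=n_k=m$, and define
\[
S^{\rm eq}(k)=\liminf_{m\to\infty}\ \min_i\ \inf_{\theta\in\mathcal C_k\cap J^k}
\pr_\theta\left(q^*_{i,\alpha_1}\le\theta_i\le q^*_{i,1-\alpha_2}\right).
\]

\begin{theorem}\label{equal}
Let $a=\max(\alpha_1,\alpha_2)$. Let $\gamma_k$ be the $a$-quantile of $\max_{j\le k}(Z_1+\cdots+Z_j)/j$, and let $\gamma>0$ be the unique solution of $\sum_{j\ge1}j^{-1}\bP(\gamma j^{1/2})=\log(1/a)$. Then $\gamma_k\uparrow\gamma$, and for $k\ge2$,
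\[
\frac{1-2a}{1-a}\,\frac{\bP(\gamma k^{1/2})}{k}\le S^{\rm eq}(k)\le\bP(\gamma_kk^{1/2}).
\]
Consequently, $k^{-1}\log S^{\rm eq}(k)\to-\gamma^2/2$ as $k\to\infty$.
\end{theorem}

\section{Proofs of the results in Section~\ref{s2}}\label{s4}

Two properties of the normal law are used repeatedly. By log-concavity, for $t\ge0$,
\begin{equation}\label{ratio}
\bP(x+t)/\bP(x)\quad\text{and}\quad\Phi(x+t)/\Phi(x)\quad\text{are nonincreasing in }x.
\end{equation}
Also, for $x_1,\ldots,x_r\ge0$,
\begin{equation}\label{rot}
\prod_{j=1}^r\bP(x_j)\le2^{1-r}\,\bP\{(x_1^2+\cdots+x_r^2)^{1/2}\}.
\end{equation}
To verify \eqref{rot}, let $\phi=\Phi'$ and note that $x\bP(x)/\phi(x)=\int_0^\infty\exp\{-v-v^2/(2x^2)\}\,dv$ increases in $x>0$. Hence $t\mapsto\log\{2\bP(t^{1/2})\}$ is convex. It vanishes at zero, so it is superadditive, which is \eqref{rot}.

\subsection{Proof of Lemma~\ref{approx}}

The vector of sample means converges in probability to $\theta^\infty$. By \eqref{maxmin}, $\Pi$ does not increase distances in the maximum norm, whatever the weights. Thus $\hat\theta$ has the same limit. So does the vector of bootstrap means $\bar X_j^*$, by Chebyshev's inequality.

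If $y$ is close enough to $\theta^\infty$, its coordinates in $I$ exceed all those to the left of $I$ and are below all those to the right. The three separate isotonic regressions then form a nondecreasing vector, which must be $\Pi y$. Hence, with probability tending to one, $(\hat\theta_j)_{j\in I}$ and $\hat\theta_i^*$ can be computed from the groups in $I$ alone. The conditional probability of the exceptional event, given the data, is $o_p(1)$.

Call $D$ a lower set if $y\in D$ and $y'\le y$ imply $y'\in D$. If each of two random vectors $V,V'$ has independent coordinates, then for every Borel lower set,
\begin{equation}\label{lower}
|\pr(V\in D)-\pr(V'\in D)|\le\sum_j\sup_x|\pr(V_j\le x)-\pr(V_j'\le x)|.
\end{equation}
This follows by replacing one coordinate at a time, since each section of $D$ is a half-line, the line or empty.

On compact subsets of $\Theta$, the variance is continuous and positive and the third absolute moment is bounded. By the Berry--Esseen theorem, for $j\in I$, the Kolmogorov distance between the law of $\bar X_j-\theta_j$ and that of $\eps_j$ tends to zero. The same holds in probability for the conditional law of $\bar X_j^*-\hat\theta_j$.

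For any $x$, the sets $\{v:\Pi_i(x+v)\le0\}$ and $\{v:\Pi_i(x+v)<0\}$ are lower sets. They have the same Gaussian measure, since their difference meets each line parallel to $\one$ in one point. Applying \eqref{lower} conditionally, we find that both $G_i^*(\theta_i)$ and its left limit $G_i^*(\theta_i-)$ equal
\[
\pi_i\{(\bar X_j-\theta_i)_{j\in I}\}+o_p(1).
\]
The sets $\{\pi_i>t\}$ are also lower sets. By \eqref{lower} again, the distribution function of the leading term is uniformly within $o(1)$ of $F_m$. The lemma now follows from
\[
\{G_i^*(\theta_i)<\beta\}=\{\theta_i<q^*_{i,\beta}\}\subset\{\theta_i\le q^*_{i,\beta}\}\subset\{G_i^*(\theta_i-)\le\beta\}.
\]

\subsection{Proof of Lemma~\ref{product}}

By \eqref{maxmin}, $\Pi_kv\le0$ if and only if all tail sums $\sum_{l\ge j}w_lv_l$ are nonpositive. Put $\Gamma(x)=\pr\{\Pi_k(x+\eps^*)\le0\}$. We first prove two inequalities. The second is needed in Section~\ref{twosided}.

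\begin{lemma}\label{blocks}
Let $k\ge1$, $y\in\mathbb R^k$ and $\zeta_j=w_j^{1/2}y_j$. Then
\[
\Gamma(\Pi y)\ge T_k(\zeta),\qquad \Gamma\{(\Pi y)^+\}\ge\prod_{j=1}^k\bP(\zeta_j^+).
\]
\end{lemma}

\begin{proof}
Let $Q$ range over the maximal blocks on which $\Pi y$ is constant. Write $w_Q$ for the total weight of $Q$, and $\bar y_Q$, $\bar\eps^*_Q$ for weighted averages over $Q$. Let $x$ be $\Pi y$ or $(\Pi y)^+$, so that its value $x_Q$ on $Q$ is $\bar y_Q$ or $\bar y_Q^+$.

Within $Q$ there are $|Q|-1$ nontrivial residual tail sums $\sum_{l\in Q,\,l\ge j}w_l(\eps_l^*-\bar\eps^*_Q)$. They are centred Gaussian variables independent of $\bar\eps_Q^*$. Two of them, with total weights $t\le t'$, have covariance $t(1-t'/w_Q)\ge0$. By the inequality of \citet{Slepian1962}, the probability that all are nonpositive is at least its value $2^{1-|Q|}$ under independence. If this event and $x_Q+\bar\eps_Q^*\le0$ occur in every block, all tail sums of $x+\eps^*$ are nonpositive. The blocks are independent, so
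\begin{equation}\label{blockbound}
\Gamma(x)\ge\prod_Q2^{1-|Q|}\,\bP(w_Q^{1/2}x_Q).
\end{equation}

The Cauchy--Schwarz inequality gives $w_Q^{1/2}x_Q\le\{\sum_{j\in Q}(\zeta_j^+)^2\}^{1/2}$. By \eqref{rot}, the factor for $Q$ in \eqref{blockbound} is at least $\prod_{j\in Q}\bP(\zeta_j^+)$. This proves the second inequality, and the first when $y_1\ge0$.

If $y_1<0$ and $x=\Pi y$, the first block has $x_Q=\Pi_1y\le y_1<0$. Thus $w_Q^{1/2}x_Q\le\zeta_1$, and its factor is at least
$2^{1-|Q|}\bP(\zeta_1)\ge\bP(\zeta_1)\prod_{j\in Q\setminus\{1\}}\bP(\zeta_j^+)$.
\end{proof}

Let $\Pi^{(i)}$ and $\Gamma^{(i)}$ refer to the first $i$ groups only. Deleting the later groups can only increase the first $i$ fitted values in \eqref{maxmin}. Using this for both projections in the definition of $\pi_i$ gives
\begin{equation}\label{delete}
P\ge\Gamma^{(i)}\{\Pi^{(i)}(Y_1,\ldots,Y_i)\}.
\end{equation}
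Lemma~\ref{blocks} now yields $P\ge T_i(Z-d)$. This is at least $T_i(Z)$ because $d_j\ge0$ for $j\le i$.

Finally, take $i=k$, $h=0$ and $w_j=L^{-j}$. For $r\le j\le s$, the variable $w_j^{1/2}\Av_{r,s}(Y)$ converges to $Z_j$ if $r=j$ and to zero if $r<j$. By \eqref{maxmin}, $w_j^{1/2}\Pi_jY\to x_j$, where $x=(Z_1,Z_2^+,\ldots,Z_k^+)$. Therefore
\[
w_j^{-1/2}\sum_{l\ge j}w_l(\Pi_lY+\eps_l^*)\to x_j+Z_j^*,\qquad j=1,\ldots,k.
\]
Dominated convergence with respect to $Z^*$ gives $P\to\prod_j\bP(x_j)=T_k(Z)$.

\subsection{Proof of Theorem~\ref{main}(b) and (c)}\label{onesided}

In a Gaussian experiment, write $\ell=\pr(P<\alpha_1)$ and $u=\pr(P>1-\alpha_2)$ for the two error probabilities. The reflection $y\mapsto(-y_k,\ldots,-y_1)$, with the weights reversed, replaces $i$ by $k+1-i$ and $P$ by $1-P$. Lemma~\ref{product} and its reflection give
\begin{equation}\label{tails}
\ell\le B_i(\alpha_1),\qquad u\le B_{k+1-i}(\alpha_2).
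\end{equation}

The two errors cannot both be large. To show this we use the known Lipschitz property of the probit of a Gaussian probability; see, for example, \citet[Lemma~2]{Salman2019}.

\begin{lemma}\label{trade}
Let $D=z_{\alpha_1}+z_{\alpha_2}$ and $\rho(x)=\bP\{\Phi^{-1}(x)+D\}$. If $\max(\ell,u,\alpha_1,\alpha_2)\le\beta\le1$, then $\ell+u\le\beta+\rho(\beta)$. If also $\alpha_1=\alpha_2=a$, then
\[
1-\ell-u\ge\kappa(1-\beta),\qquad\kappa=\frac{1-2a}{1-a}.
\]
\end{lemma}

\begin{proof}
For any Borel set $A$, the Neyman--Pearson lemma gives
\[
\Phi^{-1}\{\pr(x'+\eps^*\in A)\}\le\Phi^{-1}\{\pr(x+\eps^*\in A)\}+\|x-x'\|_w.
\]
Projection on a convex set does not increase distances, so $\Phi^{-1}(P)$ is a 1-Lipschitz function of $Z$. The sets of values of $Z$ on which $P<\alpha_1$ and $P>1-\alpha_2$ are thus at distance at least $D$. The Gaussian isoperimetric inequality \citep{Borell1975} states that the $D$-neighbourhood of a set of standard Gaussian measure $x$ has measure at least $\Phi\{\Phi^{-1}(x)+D\}$. Hence $u\le\rho(\ell)$ and $\ell\le\rho(u)$.

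We have $\rho'(x)=-\exp\{-D\Phi^{-1}(x)-D^2/2\}$. So $\rho$ is convex, and $x+\rho(x)$ increases for $x\ge x_0=\Phi(-D/2)$, where $\rho(x_0)=x_0\le\beta$. Let $x=\max(\ell,u)$. If $x\ge x_0$, then $\ell+u\le x+\rho(x)\le\beta+\rho(\beta)$. Otherwise $\ell+u\le2x_0\le\beta+\rho(\beta)$.

For equal tails, $\rho(a)=a$ and $\rho(1)=0$. Convexity gives $\rho(\beta)\le a(1-\beta)/(1-a)$, which proves the last assertion.
\end{proof}

To pass to the exponential family, choose a sequence of sample sizes and means along which the probability of the relevant event tends to its $\lpr$. Take a subsequence on which $\theta$ converges, and apply Lemma~\ref{approx}. Restricting to $I$ cannot increase the number of groups on either side of $i$. We may therefore apply \eqref{tails} and Lemma~\ref{trade} at the levels $\alpha_1+\eta$ and $\alpha_2+\eta$. Letting $\eta\downarrow0$ proves the lower bounds on coverage in (b) and (c).

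For the reverse inequality in (b), fix $\theta_1=\cdots=\theta_i$ in $J$, with any remaining means strictly larger. Take $n_j=mL^{k-j}$ for an integer $L$. By Lemma~\ref{approx}, as $m\to\infty$, $\pr(\theta_i<q^*_{i,\alpha_1})$ tends to $\pr(P<\alpha_1)$ in the experiment with $i$ groups, $h=0$ and $w_j=L^{-j}$. By Lemma~\ref{product}, this tends to $B_i(\alpha_1)$ as $L\to\infty$. The reflected construction treats the upper limit. This proves (b), and the upper bound in (c) follows from (b).

\subsection{Proof of Theorem~\ref{main}(a)}\label{twosided}

Part (c) gives $S_k\le1-B_k(\alpha_1)$ and $S_1\le1-B_k(\alpha_2)$. It remains to prove $S_i\ge1-B_k(a)$ for all $i$. This is trivial if $k\ge3$ and $a\ge1/4$, since then $B_k(a)=1$. Raising both tail levels to $a$ shortens the interval, so we take $\alpha_1=\alpha_2=a<1/4$ from now on. We shall show that in every Gaussian experiment with $k\ge2$,
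\begin{equation}\label{goal}
\ell+u\le B_k(a).
\end{equation}
An experiment with one group has $\ell+u=2a\le B_2(a)$. Thus \eqref{goal}, applied at level $a+\eta$, gives the result by the subsequence argument of Section~\ref{onesided}.

The following lemma bounds the two errors together.

\begin{lemma}\label{conv}
Let $N$ be standard normal and independent of a real random variable $\xi$. Let $s<t$ be the $a$- and $(1-a)$-quantiles of $\xi+N$. If $\pr(\xi\le0)\ge M$ and $\pr(\xi\ge0)\ge M$, where $0<M\le1/2$, then
$\Phi(s)+\bP(t)\le a/M$.
\end{lemma}

\begin{proof}
After replacing $\xi$ by $-\xi$ if necessary, assume $x_1=s+t\ge0$. Put
\[
g(x)=\lambda\Phi(s-x)+(1-\lambda)\bP(t-x),
\]
with $\lambda\in(0,1)$ chosen so that $g'(x_1)=0$. The ratio $\phi(t-x)/\phi(s-x)$ is increasing, so $g$ decreases up to $x_1$ and increases afterwards. In particular, $g\ge g(x_1)>0$ everywhere and $g\ge g(0)$ on $(-\infty,0]$. The definition of the quantiles gives
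\[
a=Eg(\xi)\ge Mg(0)+(1-M)g(x_1)\ge M\{g(0)+g(x_1)\}=M\{\Phi(s)+\bP(t)\}.\qedhere
\]
\end{proof}

Normalize $\sum w_j=1$, and define $\beta$ by $\kappa(1-\beta)=1-B_k(a)$. For $x\ge a$ we have $(1-2x)^+\le\kappa(1-x)^+$. Since $M_k\le M_{k-1}/2$, equation \eqref{Bdef} gives
\[
1-B_k(a)\le E(1-2a/M_{k-1})^+\le\kappa\{1-B_{k-1}(a)\}.
\]
Thus $\beta\ge B_{k-1}(a)\ge a$. By Lemma~\ref{trade}, \eqref{goal} holds whenever $\max(\ell,u)\le\beta$. In view of \eqref{tails}, this settles all $1<i<k$. By reflection, only $i=k$ remains. Then $u\le a$, $d_j\ge0$ and $d_k=0$. Put $\tau=z_{1/4}$. We distinguish three cases.

\medskip\noindent\emph{Case 1: $k\ge3$ and $\sum_jd_j\ge\tau$.}
Let $F(v)=\pr\{T_k(Z-v)\ge a\}$, so that $F(0)=1-B_k(a)$ and $1-\ell\ge F(d)$. The function $T_k$ is nonincreasing and log-concave. Hence $F$ is nondecreasing. It is also log-concave, because integrating out variables preserves log-concavity \citep{Prekopa1973}. Let $v_j$ be the $j$th unit vector. The vector $d$ dominates a convex combination of $\tau v_1,\ldots,\tau v_{k-1}$, and so
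\[
F(d)\ge\min_{j<k}F(\tau v_j).
\]

Fix $j<k$ and condition on all coordinates of $Z$ except $Z_j$. The $k$th factor of $T_k$ is at most $1/2$, so $T_k(\zeta)\le\bP(\zeta_j)/2$. The section of $\{T_k\ge a\}$ is therefore empty or equal to $(-\infty,t]$ with $t\le z_{2a}$. In the latter case, \eqref{ratio} gives
\[
\frac{\Phi(t+\tau)}{\Phi(t)}\ge\frac{\Phi(z_{2a}+\tau)}{1-2a}\ge\frac{1-a}{1-2a}=\frac1\kappa .
\]
The second inequality uses $z_{2a}\ge0$, which implies $\bP(z_{2a}+\tau)/(2a)\le\bP(\tau)/\bP(0)=1/2$. Integrating, we obtain $F(\tau v_j)\ge F(0)/\kappa=1-\beta$. Hence $\ell\le\beta$, and \eqref{goal} follows.

\medskip\noindent\emph{Case 2: $k\ge3$ and $\sum_jd_j<\tau$.}
We apply Lemma~\ref{conv} to the variable $\xi$ in \eqref{decomp}, conditionally on $e$. Since $h\le0$, we have $\xi\le\Pi_k(\Pi e+e^*)$. The vector $\Pi e+e^*$ has weighted mean zero. Therefore $\xi\le0$ whenever $\Pi(\Pi e+e^*)$ is a constant vector.

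To bound the probability of that event, we use Helmert contrasts. Put $N_j=w_1+\cdots+w_j$ and, for $j=2,\ldots,k$,
\[
R_j(y)=\sum_{l<j}w_l(y_j-y_l),\qquad w_j'=\frac{w_j}{N_{j-1}N_j}.
\]
With $R_1=0$, we have
\[
\|y\|_w^2=\bar y^2+\sum_{j=2}^kw_j'R_j(y)^2,\qquad R_{j+1}(y)-R_j(y)=N_j(y_{j+1}-y_j).
\]
Thus $y\mapsto(\bar y,R(y))$ is an isometry taking $\mathcal C_k$ onto $\mathbb R\times K$, where $K=\{0\le R_2\le\cdots\le R_k\}$. In particular, the variables $W_j=(w_j')^{1/2}R_j(e)$ are independent standard normal, as are their counterparts for $e^*$.

Let $\Pi'$ be isotonic regression on $\{2,\ldots,k\}$ with weights $w'$. The projection of a vector $r$ on $K$ is $(\Pi'r)^+$. Indeed, each of $r-\Pi'r$ and $\Pi'r-(\Pi'r)^+$ is orthogonal to $(\Pi'r)^+$ and has nonpositive inner product with every element of $K$. It follows that $R(\Pi y)=\{\Pi'R(y)\}^+$. Hence $\Pi(\Pi e+e^*)$ is constant if and only if
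\[
\Pi_k'\left[\{\Pi'R(e)\}^++R(e^*)\right]\le0.
\]
The second inequality of Lemma~\ref{blocks}, with weights $w'$, now gives
\[
\pr(\xi\le0\mid e)\ge M:=\prod_{j=2}^k\bP(W_j^+).
\]
The variable $M$ has the law of $M_k$, and $M\le1/4$ because $k\ge3$.

For the other sign, $\Pi_ky\ge\max(y_k,\bar y)$ implies $\xi\ge\bar h+e_k^*$. The variance of $e_k^*$ is $1/w_k-1\ge1-w_k$, while
$|\bar h|=\sum_{j<k}w_j^{1/2}d_j\le(1-w_k)^{1/2}\tau$. Hence
\[
\pr(\xi\ge0\mid e)\ge\bP(\tau)=1/4\ge M.
\]
By \eqref{decomp} and Lemma~\ref{conv}, $\pr(P\notin[a,1-a]\mid e)\le\min(1,a/M)$. Taking expectations and using \eqref{Bdef} proves \eqref{goal}.

\medskip\noindent\emph{Case 3: $k=2$.}
Write $w_1=c^2$, $w_2=s^2$ with $c,s>0$, and $z=z_a$. Then $c^2+s^2=1$ and $\bar Y=c(Z_1-d_1)+sZ_2$. Let $\mathcal E=\{P\notin[a,1-a]\}$. The reflection of Lemma~\ref{product} gives $P\le\bP(Z_2)$, so $P>1-a$ forces $Z_2<-z$. Consequently,
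\[
\pr(\mathcal E,\,Z_2>0)\le\pr\{T_2(Z)<a,\,Z_2>0\}=B_2(a)-a.
\]
It suffices to prove $\pr(\mathcal E,\,Z_2\le0)\le a$.

Let $V=\Pi_2\eps^*=\bar\eps^*+(e_2^*)^+$, and let $-q_1$ and $q_2$ be its $a$- and $(1-a)$-quantiles. Lemma~\ref{conv}, with $M=1/2$, gives $\bP(q_1)+\bP(q_2)\le2a$. In particular $q_1\ge0$. Also $q_2\ge z$, since $V\ge\bar\eps^*$. Put $t=(q_2-sz)/c\ge0$. Then $q_2=sz+ct\le(z^2+t^2)^{1/2}$, so \eqref{rot} gives $\bP(q_2)\ge2a\bP(t)$. Hence $\bP(q_1)\le2a\bP(-t)$, and by \eqref{ratio},
\begin{equation}\label{shift}
\bP(x+q_1)\le2a\,\bP(x-t)\qquad\text{for all }x\ge0.
\end{equation}

If $Z_2\le0$ and $\bar Y\le q_1$, then $\Pi Y\le q_1\one$, and so $P\ge\pr(q_1+V\le0)=a$. On the other hand,
\[
\Pi_2(\Pi Y+\eps^*)=\max(\Pi_2Y+\eps_2^*,\,\bar Y+\bar\eps^*)\ge\bar Y+V,
\]
so $P>1-a$ forces $\bar Y<-q_2$, as well as $Z_2<-z$. Together these facts yield
\begin{equation}\label{split}
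\pr(\mathcal E,\,Z_2\le0)\le\pr(Z_2\le0,\,\bar Y>q_1)+a-\pr(Z_2<-z,\,\bar Y\ge-q_2).
\end{equation}

Let $X=d_1+s|Z_2|/c\ge0$. By \eqref{ratio}, the conditional law of $-z-Z_2$ given $Z_2<-z$ is stochastically smaller than the law of $|Z_2|$. Integrating out $Z_1$, and then using \eqref{shift} and $q_1\le q_1/c$, we get
\[
\pr(Z_2<-z,\,\bar Y\ge-q_2)\ge a\,E\bP(X-t)\ge\tfrac12E\bP(X+q_1/c)=\pr(Z_2\le0,\,\bar Y>q_1).
\]
The right side of \eqref{split} is therefore at most $a$. This establishes \eqref{goal} in the last case, and Theorem~\ref{main} is proved.

\section{Proof of the result in Section~\ref{s3}}\label{s5}

Let $H_r$ be the distribution function of $\max_{j\le r}(Z_1+\cdots+Z_j)/j$. It is continuous and strictly increasing. The Sparre Andersen identity \citep[Section~XII.7]{Feller1971} states that a random walk $(\Sigma_j)$ stays nonpositive with probability $\exp\{-\sum_jj^{-1}\pr(\Sigma_j>0)\}$. Hence, for $x>0$,
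\[
H_r(x)\downarrow\exp\Big\{-\sum_{j\ge1}j^{-1}\bP(xj^{1/2})\Big\}\qquad(r\to\infty).
\]
The limit increases continuously and strictly from 0 to 1 on $(0,\infty)$. So $\gamma$ is well defined and $\gamma_r\uparrow\gamma$.

Let $P_r$ denote $P$ in the Gaussian experiment with $r$ groups, unit weights, $h=0$ and $i=r$. Every tail average of the nondecreasing vector $\Pi Y$ is at least $\bar Y$. Thus $P_r\le H_r(-\bar Y)$, with equality when $\Pi Y$ is constant. The latter event says that all tail sums of $Y-\bar Y\one$ are nonpositive, so it is independent of $\bar Y$. It has probability $1/r$, since almost surely exactly one cyclic shift of $Y-\bar Y\one$ has this property. Therefore
\begin{equation}\label{balanced}
r^{-1}\bP(\gamma_rr^{1/2})\le\pr(P_r\ge a)\le\bP(\gamma_rr^{1/2}).
\end{equation}

For the upper bound in Theorem~\ref{equal}, take all means equal, and take $i=k$ if $a=\alpha_1$ and $i=1$ otherwise. Apply Lemma~\ref{approx} and \eqref{balanced} with $r=k$, using reflection in the second case.

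For the lower bound, consider any Gaussian experiment with at most $k$ groups, equal weights and both tail levels equal to $a$. By \eqref{delete}, monotonicity in $h$ and \eqref{balanced},
\[
1-\ell\ge\pr(P_i\ge a)\ge k^{-1}\bP(\gamma k^{1/2}).
\]
The same bound holds for $1-u$ by reflection. Lemma~\ref{trade}, with $\beta=1-k^{-1}\bP(\gamma k^{1/2})\ge1/2$, gives
$1-\ell-u\ge\kappa k^{-1}\bP(\gamma k^{1/2})$. Both $\kappa$ and $\gamma$ are continuous in $a$, so the subsequence argument of Section~\ref{onesided} transfers this bound to $S^{\rm eq}(k)$. The exponential rate follows from $\log\bP(x)\sim-x^2/2$ as $x\to\infty$.

\begin{thebibliography}{99}

\bibitem[Andrews(2000)]{Andrews2000}
Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. \emph{Econometrica} 68, 399--405.

\bibitem[Andrews and Guggenberger(2010)]{AG2010}
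Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric Theory} 26, 426--468.

\bibitem[Borell(1975)]{Borell1975}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

\bibitem[Cavaliere and Georgiev(2020)]{CG2020}
Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. \emph{Econometrica} 88, 2547--2574.

\bibitem[Feller(1971)]{Feller1971}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Groeneboom and Jongbloed(2023)]{GJ2023}
Groeneboom, P. and Jongbloed, G. (2023). Credible intervals and bootstrap confidence intervals in monotone regression. arXiv:2307.16168.

\bibitem[Hwang and Peddada(1994)]{HP1994}
Hwang, J. T. G. and Peddada, S. D. (1994). Confidence interval estimation subject to order restrictions. \emph{Ann. Statist.} 22, 67--93.

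\bibitem[Lee et al.(2026)]{Lee2026}
Lee, J., Bhattacharya, A. and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.

\bibitem[Li et al.(2010)]{Li2010}
Li, Z., Taylor, J. M. G. and Nan, B. (2010). Construction of confidence intervals and regions for ordered binomial probabilities. \emph{Amer. Statist.} 64, 291--298.

\bibitem[Park et al.(2014)]{Park2014}
Park, Y., Kalbfleisch, J. D. and Taylor, J. M. G. (2014). Confidence intervals under order restrictions. \emph{Statist. Sinica} 24, 429--445.

\bibitem[Pr\'ekopa(1973)]{Prekopa1973}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem[Robertson et al.(1988)]{RWD1988}
Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.

\bibitem[Salman et al.(2019)]{Salman2019}
Salman, H., Yang, G., Li, J., Zhang, P., Zhang, H., Razenshteyn, I. and Bubeck, S. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. \emph{Advances in Neural Information Processing Systems} 32.

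\bibitem[Shedden and Ekvall(2026)]{SE2026}
Shedden, M. and Ekvall, K. O. (2026). Near-boundary asymptotics for profile score statistics. arXiv:2610.33912.

\bibitem[Slepian(1962)]{Slepian1962}
Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.

\bibitem[Wang, Marriott and Li(2017)]{WML2017}
Wang, C., Marriott, P. and Li, P. (2017). Asymptotic coverage probabilities of bootstrap percentile confidence intervals for constrained parameters. arXiv:1712.02469.

\bibitem[Wang, Yu and Zhang(2025)]{WYZ2025}
Wang, W., Yu, C. and Zhang, Z. (2025). Finite-sample analytic properties of percentile bootstrap intervals. \emph{Metrika} 88, 1367--1393.

\end{thebibliography}
\end{document}
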